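# Capacity of Neural Networks with Local Learning Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*— A learning rule is local if the weights leaving an input unit are computed only from the labels and from the values which that unit takes on the samples. The Hebb rule, the majority rule, and the two-layer construction of Ji and Psaltis are local, and each stores on the order of $W/\ln W$ random samples in $W$ weights. It is shown that this logarithm is forced by locality, and the exact capacity is found in two settings. First, suppose that each of $N$ input units holds $b$ bits, so that $B=Nb$ bits are stored, and that the classifier is arbitrary. The capacity is then at most $(2+o(1))B/\min(\ln B,\log_2N)$, with equality for continuous inputs when $b\to\infty$. A capacity linear in $B$ requires $\Omega(B)$ bits of nonlocal information. Second, consider networks of any depth with $K=o(N^{1/4})$ units in the first hidden layer, $W=NK$ first-layer weights of high precision, and a smooth input density. Their capacity under local rules is $(1+o(1))(K+1)N/(\sqrt{\ln W}+\sqrt{\ln KW})^2$. A two-layer threshold network with a Hebbian rule attains this value, and binary weights attain a fraction $2/\pi$ of it. Both capacities are sharp transition points.**

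***Index Terms*— Binary weights, capacity, Hebb rule, local learning, multilayer neural networks, strong converse.**

## I. Introduction

THE number of samples which a network can store depends on its learning rule as well as on its architecture. When any rule is allowed, a threshold network with $W$ real weights stores $\Omega(W)$ randomly labeled samples [2], [3]. The rules which are simplest to realize in hardware or in a synapse have consistently lost a logarithmic factor. The outer-product rule stores on the order of $N/\ln N$ patterns with $N$ weights per neuron [4]. The majority rule stores $N/(\pi\ln N)$ samples in one neuron with binary weights [5].

For two-layer networks with binary weights, Ji and Psaltis [1] gave a construction which stores $\Omega(W/\ln W)$ samples, against a counting bound of $O(W)$. They suggested that the factor $\ln W$ might come from their particular network. They also observed that no sharp transition point was known for two-layer networks.

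These rules have one feature in common. The weights leaving input unit $i$ depend only on the labels and on the $i$th coordinates of the samples. We call such a rule *local*. The algorithms which reach a linear capacity for one binary neuron [6]–[8] are not local, since they use the total input which each sample produces. Neither is the single gradient step of [9], which uses the responses of the hidden units. Local rules have been optimized within additive families for one-layer memories [10], [11], and their limitations in deep networks are discussed in [12]. We know of no earlier bound which establishes the logarithmic loss for every local rule.

In this paper we determine the capacity of local learning, optimized over the rule and the architecture together.

The first result makes no assumption on how the stored bits act on an input. Let each input unit hold $b$ bits, let $B=Nb$, and let a supervisor who sees all the data broadcast $G$ further bits. For continuous inputs and $b\to\infty$, the capacity is

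$$C_{\rm s}=(2+o(1))\,\frac{B}{\min\{\ln (B/(G+1)),\ \log_2N\}}.\tag{1}$$

The upper bound holds for every $b$ and for every input distribution with independent coordinates. It implies that the order $W/\ln W$ obtained in [1] is the best possible under a local rule.

The second result concerns ordinary networks, whose first layer forms $K$ weighted sums. With $W=NK$, and weights of high precision, the capacity is

$$C_{\rm n}=(1+o(1))\,\frac{(K+1)N}{\left(\sqrt{\ln W}+\sqrt{\ln KW}\right)^2}.\tag{2}$$

The upper bound allows any depth, any activation functions, and up to $N^{1/4}$ bits per input unit. The lower bound is reached with one hidden layer of threshold units. Under a local rule, therefore, further layers add nothing to the leading term, and high precision gains at most a factor $\pi/2$ over binary weights. For $K=1$, (2) says that the Hebbian value $N/(2\ln N)$ is optimal among local rules.

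To prove the upper bounds, we condition on the stored bits and reveal the samples one at a time. Each sample then has independent coordinates, and we show that many samples from opposite classes have overlapping distributions. The combination of a product structure with the Hellinger distance is taken from communication complexity [13]. An error probability which decays only exponentially in the total rate also appears in the CEO problem [14]. Our two-layer construction follows [1] in dividing one class among the hidden units.

The paper is arranged as follows. Table I collects the notation, and Section II defines the capacity. Section III gives the constructions. Section IV gives the upper bounds and their consequences. The proofs are in the Appendixes.

**TABLE I. List of Notations**

| Notation | Explanation |
|---|---|
| $N$, $K$ | numbers of input units and of first-layer hidden units |
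| $W=NK$ | number of first-layer weights |
| $b$, $B=Nb$ | bits held by one input unit, and by all of them |
| $G$ | number of nonlocal bits |
| $M$, $M_1$, $M_2$ | numbers of samples in total, in Class 1, and in Class 2 |
| $X^\mu$, $y^\mu$ | the $\mu$th sample and its label |
| $X_i$ | the vector $(x_i^1,\dots,x_i^M)$ seen by input unit $i$ |
| $Q_i$ | distribution of the $i$th coordinate of a sample |
| $P_\mu$ | distribution of $X^\mu$ given the stored bits and the earlier samples |
| $e_\mu$ | probability under $P_\mu$ that $X^\mu$ is misclassified |
| $c$, $C$ | positive constants which may change from line to line |
| $\tilde O(\,)$ | an upper bound up to a power of $\ln N$ |

## II. Definition of the Capacity

The samples are $X^\mu=(x_1^\mu,\dots,x_N^\mu)$ for $1\le\mu\le M$. All entries are independent, and $x_i^\mu$ has distribution $Q_i$ on the real line. The labels $y=(y^1,\dots,y^M)$ are independent of the samples and uniform on $\{\pm1\}^M$. Class 1 has label $+1$. A rule may use a shared random variable $\omega$ which is independent of the data. All limits are taken as $N\to\infty$, and the other parameters may vary with $N$.

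*Definition 1. Local Schemes:* A local scheme with parameters $(b,G)$ writes bits one at a time on a public board. Whether it stops, and who writes next, are determined by $y$, $\omega$, and the board. A bit written by input unit $i$ is a function of $X_i$, $y$, $\omega$, and the board. A bit written by the supervisor may depend on everything. Along every sequence of bits, each input unit writes at most $b$ times and the supervisor at most $G$ times. The classifier is any measurable map from $R^N$ to $\{\pm1\}$ determined by the final board, $y$, and $\omega$.

*Definition 2. Local Networks:* A local network with parameters $(K,b,G)$ is a local scheme of the following form. Each input unit computes a word $c_i$ of $b$ bits from $X_i$, $y$, and $\omega$, without reading the board. The words, $y$, and $\omega$ determine a real $N\times K$ weight matrix $V$. The supervisor then writes $G$ bits. The classifier is $x\mapsto F(V^Tx)$, where $F$ is any measurable function determined by the board, $y$, and $\omega$.

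In the usual case $c_i$ lists the $K$ weights leaving unit $i$, and $F$ represents the rest of the network. The hidden units may be clamped during learning to any targets which depend on the labels and the sample indices. Thresholds and upper layers may be trained by any method, provided that their description is counted in $G$. Responses of the network to the samples, such as error signals, are nonlocal. Definition 1 admits them when they are counted in $G$.

*Definition 3. The Capacity:* A scheme succeeds if it classifies all $M$ samples correctly. A class of schemes has capacity $(1+o(1))C_0$ if, for every fixed $\varepsilon\in(0,1)$, the best probability of success in the class tends to one for $M\le(1-\varepsilon)C_0$ and to zero for $M\ge(1+\varepsilon)C_0$. We write $C_{\rm s}$ for the capacity of local schemes and $C_{\rm n}$ for that of local networks.

This definition requires a sharp transition, as in [2].

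Two reductions will be used throughout. First, a scheme for $M$ samples gives one for fewer samples, since the missing samples can be drawn from $\omega$. It is thus enough to treat the two values $(1\pm\varepsilon)C_0$, rounded to integers. Second, $|M_1-M/2|\le M^{2/3}$ except with probability $2e^{-2M^{1/3}}$. We always condition on labels with this property.

## III. Evaluation of the Lower Bounds

### A. Construction of a Two-Layer Network

Assume here that all $Q_i$ equal a fixed distribution $Q$ which satisfies

$$Ex=0,\qquad Ex^2=1,\qquad Ee^{tx}\le e^{Ct^2}\ \text{ for all real } t.\tag{3}$$

Divide Class 1 into $K$ groups $S_1,\dots,S_K$ whose sizes differ by at most one. Let $\chi$ be a fixed step function with finitely many steps. The weight from input $i$ to hidden unit $l$ is

$$w_{li}=\chi(Z_{li}),\qquad Z_{li}=\frac1{\sigma_l}\left(\frac1{|S_l|}\sum_{\mu\in S_l}x_i^\mu-\frac1{M_2}\sum_{y^\nu=-1}x_i^\nu\right),\tag{4}$$

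where $\sigma_l^2=1/|S_l|+1/M_2$. Hidden unit $l$ fires when $\sum_iw_{li}x_i>t_l$. The output unit fires when at least one hidden unit does.

Let $g$ be a standard normal variable, assume $Eg\chi(g)>0$, and put

$$\kappa=\frac{(Eg\chi(g))^2}{E\chi(g)^2},\qquad C_*(\ell)=\frac{(K+1)N}{\left(\sqrt\ell+\sqrt{\ell+\ln K}\right)^2}.\tag{5}$$

The choice $\chi=\operatorname{sgn}$ gives binary weights and $\kappa=2/\pi$. A fine quantizer makes $\kappa$ as close to one as desired.

*Theorem 1:* Assume (3) and $\ln K=O(\ln N)$, and let $M=\lfloor(1-\varepsilon)\kappa C_*(\ln W)\rfloor$. There are integer thresholds $t_l$, depending on the data only through the labels, with which the network (4) succeeds with probability $1-O(W^{-c})$.

The proof is given in Appendix I. The two square roots in (5) correspond to the two kinds of error. A sample of Class 1 has to excite only its own hidden unit, while a sample of Class 2 has to be rejected by all $K$ units.

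### B. Construction with Arbitrary Synapses

A larger constant is possible when a synapse may respond to its input in any way. Let the $b$ bits of unit $i$ select a set $R_i$ of real numbers from a table fixed in advance. The unit chooses a set which contains the $i$th coordinates of many samples of Class 1 and of no sample of Class 2. An input $x$ is assigned to Class 1 if $x_i\in R_i$ for some $i$. Define

$$\ell_0=\min\left\{\ln\frac{B}{G+1},\ \log_2N\right\}.\tag{6}$$

*Theorem 2:* Assume that the $Q_i$ have no atoms, $b\to\infty$, and $\ell_0\to\infty$. For $M=\lfloor(1-\varepsilon)2B/\ell_0\rfloor$, some local scheme with parameters $(b,G)$ succeeds with probability tending to one.

The proof is given in Appendix I. The two terms in (6) come from two ways of covering Class 1. A unit can cover about $b$ samples if it does not choose which ones. Each sample must then be covered logarithmically many times on average, so that almost none is missed. Alternatively, a unit can cover a prescribed group, at a cost of $\log_2N$ bits per sample.

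## IV. Evaluation of the Upper Bounds

### A. Probability of Error for a Single Sample

Fix $y$ and $\omega$, and consider a local scheme with $G=0$. Let $P_\mu$ be the conditional distribution of $X^\mu$ given the final board and $X^1,\dots,X^{\mu-1}$. For a classifier determined by the board, let $e_\mu$ be the $P_\mu$-probability that its output differs from $y^\mu$.

For $0<\alpha\le1/20$ and a distribution $P$ with density $p$ with respect to $Q$, let

$$D(P\|Q)=-\frac1\alpha\ln\int p^{1-\alpha}\,dQ.$$

This is the Rényi divergence of order $1-\alpha$, and it is nonnegative.

*Lemma 1:* The distribution $P_\mu$ is a product $\prod_iP_{\mu i}$. For every $s>0$,

$$\Pr\Big(\text{no sample is misclassified and }\sum_\mu e_\mu\ge s\Big)\le e^{-s}.\tag{7}$$

Furthermore, if $D_{\mu i}=D(P_{\mu i}\|Q_i)$ and $D_i=\sum_\mu D_{\mu i}$, then every fixed set $I$ of input units satisfies

$$E\exp\Big(\alpha\sum_{i\in I}D_i\Big)\le2^{\alpha b|I|}.\tag{8}$$

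By (8), the board carries about $B/M$ bits on an average sample, and no input unit contributes much more than its share. The next lemma shows that information spread in this way cannot separate two samples reliably.

*Lemma 2:* Let $P=\prod_iP_i$ and $P'=\prod_iP'_i$, where $P_i$ and $P_i'$ have densities with respect to $Q_i$. Put $d_i=D(P_i\|Q_i)$ and $d'_i=D(P'_i\|Q_i)$. Suppose that $\sum_i(d_i+d_i')\le\Lambda$, and that each $i$ satisfies

$$d_i+d_i'\le\alpha\qquad\text{or}\qquad\min(d_i,d'_i)\le\alpha^2e^{-\Lambda}/100.\tag{9}$$

Then every measurable set $\Gamma$ satisfies

$$P(\Gamma^c)+P'(\Gamma)\ge\tfrac12\exp\big(-(1+5\alpha)\Lambda/\ln2\big).$$

Both lemmas are proved in Appendix II.

### B. Probability of Error for All Samples

We apply Lemma 2 to pairs of samples from opposite classes and then use (7). The resulting probability of success is exponentially small, which permits a union bound over the messages of the supervisor.

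*Theorem 3:* Let the $Q_i$ and $b\ge1$ be arbitrary, and assume $\ell_0\to\infty$. If $M\ge(1+\varepsilon)2B/\ell_0$, the probability of success tends to zero, uniformly over all local schemes with parameters $(b,G)$.

The proof is given in Appendix III. Together with Theorem 2, it gives the first main result.

*Corollary 1:* Under the assumptions of Theorem 2, the capacity of local schemes is given by (1). For any $Q_i$ and $b$, a local scheme with $G=o(B)$ stores only $o(B)$ samples.

*Corollary 2:* Consider the $N-2L-1$ networks of [1], with binary weights, integer hidden thresholds of size $O(N)$, and zero output threshold. Assume (3) and $\ln L=O(\ln N)$. If the first-layer weights are set by a local rule and the other parameters by any method, the largest number of samples which can be stored with probability tending to one is $\Theta(W/\ln W)$.

For the upper bound, take $b=2L$ and $G=O(L\ln N)$ in Theorem 3, so that $B=W$ and $\ell_0\ge(1-o(1))\ln N$. For the lower bound, use Theorem 1 with $K=L$ and $\chi=\operatorname{sgn}$. Give the other $L$ hidden units weights $+1$ and threshold $-N$, so that they fire on all samples with high probability. With output weights $+1$, the total input to the output unit is then positive exactly when one of the first $L$ units fires.

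Theorem 3 also applies to associative memories with independent uniform binary patterns and no self-connections. Suppose that each connection is an arbitrary $b$-bit function of the states of its two neurons in the stored patterns. Taking the states of one neuron as the labels shows that at most $(2+o(1))bN/\ln N$ patterns can all be stable. For bounded $b$, no such rule improves on the order found in [4].

### C. Networks with Weights of High Precision

Theorem 3 leaves open whether the logarithm can be removed by giving each weight many bits. For networks which form weighted sums, it cannot.

We call $Q$ *smooth* if it satisfies (3) and has a three times continuously differentiable density $h$ with

$$\int_{h>0}\frac{(h^{(j)})^2}{h}<\infty,\qquad j=1,2,3.\tag{10}$$

The normal distribution is smooth. So is the suitably scaled sixth power of any nonzero, even, infinitely differentiable function of compact support. This includes densities of the kind used in [1].

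We will show that the weighted sums of a stored sample behave like a center $m^\mu$ plus noise which the rule cannot control. The centers have a bounded second-moment matrix. The following lemma then finds one center which is close to many centers of the opposite class, lying in different directions.

*Lemma 3:* Let $\mathcal S_1,\mathcal S_2$ be disjoint finite index sets with at least $n_0$ elements each. Let the vectors $m^\mu$, $\mu\in\mathcal S_1\cup\mathcal S_2$, lie in a space of dimension at most $K$ and satisfy $\sum_\mu(v\cdot m^\mu)^2\le S|v|^2$ for all $v$. For $0<\eta<1$, put $\Delta=(1+6\eta)(K+1)S/n_0$. Then there are an index $\nu$ in one of the two sets and a nonempty subset $\mathcal T$ of the other such that

$$|m^\mu-m^\nu|^2\le\Delta\qquad\text{for all }\mu\in\mathcal T,\tag{11}$$

and such that all but a fraction $16/(\eta^4K)$ of the pairs $(\mu,\mu')\in\mathcal T^2$ satisfy

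$$(m^\mu-m^\nu)\cdot(m^{\mu'}-m^\nu)\le\Delta/2.\tag{12}$$

*Theorem 4:* Let all $Q_i$ equal a fixed smooth distribution. Assume $K\le N^{1/4}$, $b\le N^{1/4}$, and $G+1\le N^{3/4}$, and put $\ell=\ln(W/(G+1))$. If $M\ge(1+\varepsilon)C_*(\ell)$, the probability of success tends to zero, uniformly over all local networks with parameters $(K,b,G)$.

The proofs are given in Appendixes IV and V. Some limit on the precision is necessary when $F$ is arbitrary. Indeed, by Kronecker's theorem, $\operatorname{sgn}\sin(wx_1)$ with one unrestricted real weight almost surely realizes every dichotomy of the samples.

Theorems 1 and 4 give the second main result.

*Corollary 3:* Under the assumptions of Theorem 4, let $G+1=N^{o(1)}$ and $b/K\to\infty$. Then the capacity of local networks is given by (2), and it is attained by two-layer threshold networks. Two-layer networks with binary weights attain at least a fraction $2/\pi$ of it.

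## V. Conclusion

We have found the capacity of local learning with arbitrary synapses, given by (1), and with weighted sums, given by (2). The factor $\ln W$ in [1] is a consequence of the way the weights are learned. Within the ranges considered, it remains under any change of the local rule, of the architecture above the first layer, or of the precision of the weights. For a memory of $B$ bits, a capacity of order $B$ requires that the nonlocal information also be of order $B$.

Three questions are left open. The exact constant for binary weights lies between $2/\pi$ and one times the value in (2). Theorem 4 has been proved only for smooth densities and for $K,b\le N^{1/4}$. Finally, all the upper bounds use the independence of the input coordinates. When the coordinates are correlated, the input units share information about each sample, and the capacity may be larger.

## Appendix I
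## Proofs of Theorems 1 and 2

*Part I. Proof of Theorem 1:* Put $\tau_1=\sqrt{2\ln W}$, $\tau_2=\sqrt{2\ln KW}$, and $v=E\chi(g)^2$. The group sizes tend to infinity, and $\sigma_l^2=(2+o(1))(K+1)/M$.

For fixed $l$ and $\mu$, the total input $z_l^\mu=\sum_iw_{li}x_i^\mu$ is a sum of $N$ independent, identically distributed terms. By the central limit theorem, $(Z_{li},x_i^\mu)$ converges in distribution to $(g,x)$, with $g$ and $x$ independent. Since $\chi$ is bounded, the terms are uniformly sub-Gaussian and have variance at most $v+o(1)$. The logarithm of the moment generating function of a centered term is therefore at most $(v+o(1))s^2/2+O(|s|^3)$ near $s=0$. Chernoff's bound gives, for $t=O(\sqrt{\ln N})$,

$$\Pr\big(|z_l^\mu-Ez_l^\mu|\ge t\sqrt{Nv}\big)\le2e^{-(1-o(1))t^2/2}.\tag{13}$$

By symmetry, $Ez_l^\mu$ has one value for all $\mu\in S_l$ and another for all samples of Class 2. Averaging over these two sets and using (4), the difference of the two values is

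$$N\sigma_lE[Z_{li}\chi(Z_{li})]=(1+o(1))N\sigma_l\sqrt{\kappa v}\ge\frac{1-o(1)}{\sqrt{1-\varepsilon}}(\tau_1+\tau_2)\sqrt{Nv}.$$

Hence there is an integer $t_l$ which is at least $(1+\varepsilon/3)\tau_1\sqrt{Nv}$ below the first value and at least $(1+\varepsilon/3)\tau_2\sqrt{Nv}$ above the second. By (13), the probability of any error is at most

$$2MW^{-1-\varepsilon/3}+2MK(KW)^{-1-\varepsilon/3}=O(W^{-\varepsilon/3}).$$

*Part II. Proof of Theorem 2:* For each $i$, divide the line into $NM^3$ cells of equal $Q_i$-probability. With probability at least $1-1/M$, the entries of each $X_i$ lie in distinct cells. We condition on such samples. A *random set of density $p$* contains each cell independently with probability $p$. All tables below consist of independent random sets and are part of $\omega$.

Suppose first that $\ell_0=\log_2N$. Then $B\ge N^{1/\ln2}$, so $b\ge N^{0.4}$. Divide Class 1 into $N$ groups of size at most

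$$k=\lceil M_1/N\rceil=(1-\varepsilon+o(1))\,b/\log_2N.$$

Unit $i$ has a table of $2^b$ sets of density $1/N$. One set contains the $i$th coordinates of its group, and none from Class 2, with probability at least

$$N^{-k}(1-1/N)^{M_2}=2^{-(1-\varepsilon+o(1))b}.$$

Every unit finds such a set, except with probability $N\exp(-2^{\varepsilon b/2})=o(1)$. The scheme then succeeds.

Suppose next that $\ell_0=\ln(B/(G+1))$. Let $k=\lfloor(1-\varepsilon/2)b\rfloor$, which is $o(M)$. Unit $i$ has a table of $2^b-1$ sets of density $k/M$. It selects the first one which contains exactly $k$ entries of $X_i$, all from Class 1. If there is none, it selects the empty set. One set qualifies with probability

$$\Pr\big(\mathrm{Bin}(M,k/M)=k\big)\binom{M_1}{k}\Big/\binom Mk=2^{-(1+o(1))k},$$

so the unit finds one with probability $1-o(1)$. By symmetry, the $k$ covered samples are uniformly distributed in Class 1, and different units act independently. The expected number of uncovered samples of Class 1 is thus at most

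$$M\exp\big(-(1-o(1))Nk/M_1\big)\le Be^{-(1+\varepsilon/3)\ell_0}=(G+1)e^{-\varepsilon\ell_0/3}.$$

With probability tending to one, their number is at most $u=\lfloor(G+1)e^{-\varepsilon\ell_0/4}\rfloor$. If $u=0$, we are done.

If $u\ge1$, then $G+1\ge e^{\varepsilon\ell_0/4}$. The supervisor uses a table of $2^G$ sets of density $p=u/M$ for the first coordinate. Here $e^{-2\ell_0}\le p\le1/2$ for large $N$. One set contains the uncovered samples, and none from Class 2, with probability at least

$$p^u(1-p)^M\ge e^{-(2\ell_0+2)u}=2^{-o(G)}.$$

Such a set exists with probability tending to one. The supervisor writes its index, and the set is added to $R_1$. Q.E.D.

## Appendix II
## Proofs of Lemmas 1 and 2

*Part I. Proof of Lemma 1:* A bit written by unit $i$ restricts only $X_i$. The event that the board has a given content is therefore of the form $\bigcap_i\{X_i\in\mathcal C_i\}$. Given the board, the $X_i$ are independent, and $X_i$ has distribution $Q_i^M$ conditioned on $\mathcal C_i$. Conditioning on earlier samples preserves this independence. Hence $P_\mu$ is a product, and $P_{\mu i}$ is the distribution of $x_i^\mu$ given $X_i\in\mathcal C_i$ and $x_i^1,\dots,x_i^{\mu-1}$.

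Let $q_i=Q_i^M(\mathcal C_i)$, and let $p_{\mu i}$ be the density of $P_{\mu i}$ with respect to $Q_i$. The conditional density of $X_i$ is constant on $\mathcal C_i$, so almost surely

$$\prod_\mu p_{\mu i}(x_i^\mu)=1/q_i.\tag{14}$$

Since $(1-t)e^t\le1$, the indicator that the first $\mu$ samples are classified correctly, multiplied by $\exp(e_1+\dots+e_\mu)$, is a supermartingale given the board. Markov's inequality gives (7).

Given the board and the earlier samples, $p_{\mu i}(x_i^\mu)^{-\alpha}$ has mean $e^{-\alpha D_{\mu i}}$, and these variables are independent over $i$. Successive conditioning and (14) give

$$E\Big[\exp\Big(\alpha\sum_{i\in I}D_i\Big)\,\Big|\,\text{board}\Big]=\prod_{i\in I}q_i^{-\alpha}.$$

Now follow the $q_i$ while the board is being written. When unit $i$ writes a bit, $\mathcal C_i$ splits into at most two parts. The conditional mean of the new $1/q_i$ is at most twice its old value, and the other $q_j$ do not change. Thus $\prod_{i\in I}2^{-b_i}/q_i$ is a supermartingale, where $b_i$ counts the bits written so far by unit $i$. It follows that $E\prod_{i\in I}q_i^{-1}\le2^{b|I|}$. Jensen's inequality now gives (8).

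*Part II. An Elementary Inequality:* For $t\ge0$, let

$$\phi(t)=t\ln t-t+1,\qquad\psi(t)=\frac{(1-\alpha)t+\alpha-t^{1-\alpha}}{\alpha},\qquad\gamma=(1-\alpha)8^{-\alpha}.$$

Both functions are convex, and both vanish together with their derivatives at $t=1$. We claim that for $a\ge a'\ge0$,

$$\psi(a)+\psi(a')\ge\gamma\ln2\,\big(\sqrt a-\sqrt{a'}\big)^2.\tag{15}$$

We may assume $a>0$. Let $r=a/(a+a')$, and let $H_2$ be the binary entropy in bits. Lin's inequality [15] states that $H_2(r)\le2\sqrt{r(1-r)}$. Hence

$$\phi(a)+\phi(a')=2\phi\Big(\frac{a+a'}2\Big)+(a+a')(1-H_2(r))\ln2\ge\ln2\,\big(\sqrt a-\sqrt{a'}\big)^2.$$

On $(0,8]$ we have $\psi''(t)=(1-\alpha)t^{-1-\alpha}\ge\gamma\phi''(t)$, and so $\psi\ge\gamma\phi$ on $[0,8]$. This proves (15) for $a\le8$. For $a>8$, the ratio $\psi(t)/t$ increases on $[1,\infty)$, so $\psi(a)\ge a\gamma\phi(8)/8\ge a\gamma\ln2$. This proves (15) in the remaining case.

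*Part III. Proof of Lemma 2:* Let $p_i,p'_i$ be the densities, and let $A_i=\int\sqrt{p_ip_i'}\,dQ_i$. We show that

$$-2\ln A_i\le(1+5\alpha)(d_i+d_i')/\ln2.\tag{16}$$

Suppose that $d_i+d_i'\le\alpha$. We have $\int\psi(p_i)\,dQ_i=(1-e^{-\alpha d_i})/\alpha\le d_i$, and similarly for $p_i'$. Integrating (15) gives

$$1-A_i\le\frac{d_i+d_i'}{2\gamma\ln2}\le\alpha.$$

Hence $-\ln A_i\le(1-A_i)/(1-\alpha)$. Since $8^\alpha(1-\alpha)^{-2}\le1+5\alpha$ for $\alpha\le1/20$, (16) follows.

Otherwise we may assume $d_i\ge d_i'$, so that $\alpha/2<d_i\le\Lambda$. Jensen's inequality under $P_i$ gives $\int\sqrt{p_i}\,dQ_i\ge e^{-d_i/2}$. The same bound for $p_i'$ gives $\int(\sqrt{p'_i}-1)^2dQ_i\le d_i'$. By the Cauchy–Schwarz inequality and (9),

$$A_i\ge e^{-d_i/2}-\sqrt{d_i'}\ge e^{-d_i/2}(1-\alpha/10)\ge e^{-d_i/2-0.11\alpha}\ge e^{-d_i/(2\ln2)}.$$

Thus (16) holds again.

Finally, Le Cam's inequality [16] gives

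$$P(\Gamma^c)+P'(\Gamma)\ge\int\min(dP,dP')\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2=\frac12\prod_iA_i^2.$$

Summing (16) over $i$ completes the proof. Q.E.D.

## Appendix III
## Proof of Theorem 3

Let $M=\lceil(1+\varepsilon)2B/\ell_0\rceil$, and fix $y$ and $\omega$. Choose a constant $\alpha\le1/20$ so small that

$$\Lambda=\frac{(1+\alpha)^2}{(1-\alpha)(1+\varepsilon)}\,\ell_0\ln2\qquad\text{satisfies}\qquad\frac{(1+5\alpha)\Lambda}{\ln 2}\le(1-4\alpha)\ell_0.$$

Since $\ell_0\le\log_2N$, we have $e^{-\Lambda}\ge N^{4\alpha-1}$.

For each string of $G$ bits, consider the scheme in which the supervisor writes the successive bits of that string regardless of the data. These are local schemes with $G=0$. If the original scheme succeeds, then one of these $2^G$ schemes succeeds. In Parts I and II we fix one of them.

*Part I. Bounding the Information:* Call unit $i$ *heavy* if $D_i>bN^\alpha$. Let $\mathcal E$ be the event that

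$$\sum_iD_i\le(1+\alpha)B\ln2\qquad\text{and}\qquad\sum_{i\text{ heavy}}D_i\le\alpha^3M.$$

By (8), the first condition fails with probability at most $2^{-\alpha^2B}$. If the second fails and there are $k$ heavy units, their sum exceeds $(\alpha^3M+kbN^\alpha)/2$. By (8) and a union bound over sets of units, this has probability at most

$$\sum_{k\ge1}N^k\,2^{\alpha bk}\exp\big(-\alpha(\alpha^3M+kbN^\alpha)/2\big)\le e^{-\alpha^4M/2}$$

for large $N$.

*Part II. Comparing Pairs of Samples:* Assume that $\mathcal E$ occurs. Choose $\mu$ uniformly from Class 1 and $\nu$ independently and uniformly from Class 2. Both classes have at least $(1-\alpha)M/2$ elements. The averages over this choice satisfy

$$\operatorname{avg}\sum_i(D_{\mu i}+D_{\nu i})\le\frac{\Lambda}{1+\alpha},\qquad\operatorname{avg}\sum_{i\text{ heavy}}(D_{\mu i}+D_{\nu i})\le3\alpha^3,$$

$$\operatorname{avg}\sum_{i\text{ not heavy}}D_{\mu i}D_{\nu i}\le\frac{bN^\alpha\sum_iD_i}{M_1M_2}\le C\ell_0^2N^{\alpha-1}.$$

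By Markov's inequality, the three sums are at most $\Lambda$, $\alpha$, and $N^{2\alpha-1}$, respectively, for a fraction of the pairs which is at least

$$\frac\alpha{1+\alpha}-3\alpha^2-o(1)\ge\frac\alpha2.$$

For such a pair, a unit with $D_{\mu i}+D_{\nu i}>\alpha$ is not heavy. It therefore satisfies

$$\min(D_{\mu i},D_{\nu i})\le2N^{2\alpha-1}/\alpha\le\alpha^2e^{-\Lambda}/100$$

for large $N$. Lemma 2 applies, with $\Gamma$ the region assigned to Class 1, and gives $e_\mu+e_\nu\ge\frac12e^{-(1-4\alpha)\ell_0}$. The average of $e_\mu+e_\nu$ over all pairs is at most $(3/M)\sum_\mu e_\mu$. Hence, on $\mathcal E$,

$$\sum_\mu e_\mu\ge s,\qquad s=\frac{\alpha M}{12}e^{-(1-4\alpha)\ell_0}.$$

*Part III. The Union Bound:* By (7), the original scheme succeeds with probability at most

$$2^G\left(2^{-\alpha^2B}+e^{-\alpha^4M/2}+e^{-s}\right).$$

We have $B\ge(G+1)e^{\ell_0}$ and $M\ge2B/\ell_0$. Thus each of $B$, $M$, and $s$, divided by $G+1$, tends to infinity, and the bound tends to zero. Q.E.D.

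## Appendix IV
## Proof of Lemma 3

Put $\Delta_0=(K+1)S/n_0$. Let $s_j$ and $\bar m_j$ be the averages of $|m^\mu|^2$ and of $m^\mu$ over $\mathcal S_j$. The hypothesis gives

$$s_1+s_2\le KS/n_0,\qquad|\bar m_1-\bar m_2|^2\le2S/n_0.$$

The first inequality follows by taking a trace, and the second from the Cauchy–Schwarz inequality.

Suppose that $K\le4/\eta^3$. The average of $|m^\mu-m^\nu|^2$ over $\mathcal S_1\times\mathcal S_2$ is

$$s_1+s_2-2\bar m_1\cdot\bar m_2\le s_1+s_2+\tfrac12|\bar m_1-\bar m_2|^2\le\Delta_0.$$

Take a pair which does not exceed the average, and let $\mathcal T=\{\mu\}$. The assertion about (12) is empty, since $16/(\eta^4K)\ge1$.

Suppose now that $K>4/\eta^3$. We may assume $s_2\le s_1$. Choose $\nu\in\mathcal S_2$ with $|m^\nu|^2\le s_2\le\Delta_0/2$. Let $\mathcal T$ consist of those $\mu\in\mathcal S_1$ for which

$$|m^\mu|^2\le s_1+\eta\Delta_0\qquad\text{and}\qquad|m^\mu\cdot m^\nu|\le\eta\Delta_0.$$

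By Markov's inequality, the first condition holds for a fraction at least $\eta/2$ of $\mathcal S_1$. The average of $(v\cdot m^\mu)^2$ over $\mathcal S_1$ is at most $\Delta_0|v|^2/K$. The second condition therefore fails for a fraction at most $1/(\eta^2K)\le\eta/4$. So $\mathcal T$ contains at least a fraction $\eta/4$ of $\mathcal S_1$, and its elements satisfy $|m^\mu-m^\nu|^2\le(1+3\eta)\Delta_0$.

The average of $(m^\mu\cdot m^{\mu'})^2$ over $\mathcal S_1^2$ is at most $\Delta_0^2/K$. Hence $|m^\mu\cdot m^{\mu'}|\le\eta\Delta_0$ for all but a fraction $16/(\eta^4K)$ of $\mathcal T^2$. For these pairs, the left side of (12) is at most $3\eta\Delta_0+\Delta_0/2=\Delta/2$. Q.E.D.

## Appendix V
## Proof of Theorem 4

Let $M=\lceil(1+\varepsilon)C_*(\ell)\rceil$, and fix $y$ and $\omega$. The assumptions give

$$\ell=\Theta(\ln N),\qquad\ln K\le\ell/2,\qquad M=\Theta(NK/\ln N).$$

We apply Lemma 1 to the board which holds only the words $c_1,\dots,c_N$. All estimates are uniform over the networks.

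The proof has four parts. Part I bounds the conditional means of the samples. Part II chooses coordinates and discards a few samples. Part III shows how the distribution of the weighted sums can be shifted. Part IV combines this with Lemma 3.

*Part I. The Conditional Means:* Let $\beta_i=\ln(1/q_i)$, with $q_i$ as in Appendix II. There are at most $2^b$ words, so $\Pr(\beta_i>N^{1/4})\le2^be^{-N^{1/4}}$. With probability $1-o(1)$, all $\beta_i\le N^{1/4}$.

Write $H(\cdot\|\cdot)$ for relative entropy, and put $H_{\mu i}=H(P_{\mu i}\|Q)$. Taking logarithms in (14) gives

$$E\Big[\sum_\mu H_{\mu i}\,\Big|\,\text{words}\Big]=\beta_i.\tag{17}$$

For a distribution $P$ on $R^j$ and a unit vector $v$, the variational inequality for relative entropy and (3) give $tE_P[v\cdot x]\le H(P\|Q^j)+Ct^2$ for all $t$. Therefore

$$|E_Px|^2\le C\,H(P\|Q^j).\tag{18}$$

Let $a_i=E[X_i\mid c_i]\in R^M$, and let $A$ be the $M\times N$ matrix with columns $a_i$. The columns are independent. Jensen's inequality gives $E(v\cdot a_i)^2\le|v|^2$, and (18) gives $|a_i|^2\le C\beta_i$.

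We use the matrix Chernoff inequality [17]. It states that if independent positive semidefinite $M\times M$ matrices have norms at most $r$, and the mean of their sum has norm at most $N$, then for $0<t\le1$ the sum has norm above $(1+t)N$ with probability at most $Me^{-t^2N/(3r)}$. Apply it with $t=N^{-1/4}$ to the matrices $a_ia_i^T$, replaced by zero when $\beta_i>N^{1/4}$. With probability $1-o(1)$, we obtain

$$\|A\|^2\le(1+N^{-1/4})N,\qquad\max_i\beta_i\le N^{1/4}.\tag{19}$$

From now on the words satisfy (19).

*Part II. Coordinates and Typical Samples:* Let $k\le K$ be the rank of $V$. If $k=0$, the classifier is constant and fails. Otherwise, replace $V$ by an $N\times k$ matrix with the same column space and with rows $u_i$. The classifier is a function of $z=\sum_iu_ix_i$.

We use the maximum-volume choice of rows, as in [18]. Let $n=\lceil KN^{0.7}\rceil$. Among the sets $J$ of $n$ input units, choose one which maximizes $\det\sum_{i\in J}u_iu_i^T$. Change coordinates in $R^k$ so that this sum is the identity matrix. Let $I$ be the complement of $J$.

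Adding a unit $i\in I$ to $J$ multiplies the determinant by $1+|u_i|^2$. Let $\Sigma$ be the enlarged sum. The $n+1$ numbers $u_j^T\Sigma^{-1}u_j$ add up to $k$, so removing a suitable unit multiplies the determinant by at least $1-k/(n+1)$. By maximality,

$$|u_i|^2\le\frac{k}{n+1-k}\le2N^{-0.7}\qquad(i\in I).\tag{20}$$

The coordinates in $J$ smooth the classifier. For a measurable $\Gamma\subset R^k$, let

$$g_\Gamma(z)=\Pr\Big(z+\sum_{i\in J}u_ix_i\in\Gamma\Big),$$

where the $x_i$ are independent with distribution $Q$. Then

$$\Big|\frac{d^j}{dt^j}g_\Gamma(z+tv)\Big|\le C|v|^j,\qquad j=1,2,3.\tag{21}$$

To see this, note that a shift of $z$ by $v$ is produced by shifting $(x_i)_{i\in J}$ by $\xi=(u_i\cdot v)_{i\in J}$, and that $|\xi|=|v|$. If $p$ is the product density, the left side of (21) is at most $\int|\partial_\xi^jp|\le(E(\partial^j_\xi p/p)^2)^{1/2}$. Moreover,

$$\frac{\partial_\xi^jp}{p}=\sum_{|r|=j}\frac{j!}{r!}\prod_{i}\xi_i^{r_i}\frac{h^{(r_i)}(x_i)}{h(x_i)},$$

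where $r$ runs over multi-indices. Terms with different supports are orthogonal, because $\int h^{(r_i)}=0$ for $r_i\ge1$. At most two terms share a support. By (10), the second moment is at most $C|\xi|^{2j}$, which proves (21).

Let $U$ be the matrix with rows $u_i$, $i\in I$, and let $\Pi$ be the orthogonal projection of $R^I$ onto its column space. Let $a^\mu\in R^I$ be row $\mu$ of $A$ restricted to $I$. Let $\hat a_i^\mu$ be the mean of $P_{\mu i}$. Call $\mu$ *typical* if

$$\sum_{i\in J}H_{\mu i}\le N^{-0.04},\qquad\sum_iH_{\mu i}\le N^{0.26},\qquad\Big|\sum_{i\in I}u_i(\hat a^\mu_i-a_i^\mu)\Big|\le N^{-0.1},\tag{22}$$

$$\sum_i\int_{|x|>\ln N}|x|\,dP_{\mu i}\le N^{-2},\qquad|\Pi a^\mu|\le\ln N.\tag{23}$$

With probability $1-o(1)$, all but $o(M)$ samples are typical. This follows from Markov's inequality and the following estimates of averages over $\mu$.

1. By (17) and (19), the first two quantities in (22) have average conditional means $\tilde O(N^{-0.05})$ and $\tilde O(N^{0.25})$.
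2. Given the words, the variables $\hat a_i^\mu-a_i^\mu$ are independent over $i$ and have mean zero. By (18) and (20), the square of the third quantity has average conditional mean $\tilde O(N^{-0.7+0.25})$.
3. The first quantity in (23) has unconditional mean $N\int_{|x|>\ln N}|x|\,dQ$, which is smaller than every power of $1/N$.
4. The average of $|\Pi a^\mu|^2$ is at most $K\|A\|^2/M=O(\ln N)$.

*Part III. Shifting the Weighted Sums:* Let $\delta=(\ln N)^{-4}$ and

$$\Pi'=U(U^TU+\delta\,\mathrm{Id})^{-1}U^T.$$

Call $d\in R^I$ *admissible* if $|\Pi d|\le4\ln N$, and associate with it $\theta=\Pi'd$. Every singular value $\sigma$ of $U$ satisfies $\sigma/(\sigma^2+\delta)\le1/(2\sqrt\delta)$. With (20), this gives

$$|\theta|\le4\ln N,\qquad\max_i|\theta_i|=\tilde O(N^{-0.35}),\qquad|U^T(d-\theta)|\le\tfrac12\sqrt\delta\,|\Pi d|=o(1).\tag{24}$$

Let $\mu$ be typical. Let $\tilde P_\mu$ be $P_\mu$ conditioned on $|x_i|\le\ln N$ for all $i\in I$. It is a product distribution, and $\tilde P_\mu\le2P_\mu$ by (23). Let $\bar x$ be the mean of $x_I=(x_i)_{i\in I}$ under $\tilde P_\mu$. For admissible $d$, let $T_{\mu,d}$ be the product distribution whose density $\rho_{\mu,d}$ with respect to $\tilde P_\mu$ is proportional to $e^{\theta\cdot x_I}$. We prove three facts. The first two are

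$$\ln E_{\tilde P_\mu}e^{\theta\cdot(x_I-\bar x)}=|\theta|^2/2+o(1),\tag{25}$$

$$T_{\mu,d}\big(\ln\rho_{\mu,d}>|\theta|^2/2+3|\theta|+1\big)\le1/8.\tag{26}$$

The third is that if $\nu$ is typical, $d'$ is admissible, and $a^\mu+d=a^\nu+d'$, then

$$\sup_\Gamma\big|T_{\mu,d}(z\in\Gamma)-T_{\nu,d'}(z\in\Gamma)\big|=o(1).\tag{27}$$

For $i\in I$, put $\epsilon_i=\sqrt{H_{\mu i}}+|\theta_i|+1/N$. By (22) and (24),

$$\sum_i\epsilon_i^2=\tilde O(N^{0.26}),\qquad\sum_i|\theta_i|\epsilon_i=\tilde O(N^{0.13}),\qquad\sum_i\theta_i^2\epsilon_i=o(1).$$

Reweight the $i$th factor of $\tilde P_\mu$ by $e^{tx}$, where $|t|\le|\theta_i|$, and normalize. The result is supported in $[-\ln N,\ln N]$. By Pinsker's inequality and (23), it is within $\tilde O(\epsilon_i)$ in total variation of $Q$ conditioned on that interval. Its variance is therefore $1+\tilde O(\epsilon_i)$.

This variance is the second derivative at $t$ of the logarithm of the moment generating function. Integrating twice and summing over $i$ gives (25). Integrating once shows that the mean of $x_i$ under $T_{\mu,d}$ is $\bar x_i+\theta_i+\tilde O(|\theta_i|\epsilon_i)$. Hence, under $T_{\mu,d}$, the variable $\ln\rho_{\mu,d}$ has mean $|\theta|^2/2+o(1)$ and variance $|\theta|^2+o(1)$. Chebyshev's inequality gives (26).

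We turn to (27). By (22) and Pinsker's inequality, the coordinates in $J$ are within $o(1)$ of $Q^J$ in total variation. Thus

$$T_{\mu,d}(z\in\Gamma)=E_{T_{\mu,d}}\,g_\Gamma(U^Tx_I)+o(1).$$

By (23), $\sum_{i\in I}|\bar x_i-\hat a_i^\mu|\le2N^{-2}$. With (20), (22), and (24), it follows that

$$E_{T_{\mu,d}}\,U^Tx_I=U^T(a^\mu+d)+o(1).$$

The same statements hold for $T_{\nu,d'}$. The two means of $U^Tx_I$ thus differ by $o(1)$. By (21), they can be made equal at a cost $o(1)$ in the expectation of $g_\Gamma$.

Now replace the centered summands of $U^Tx_I$ under the first distribution by those under the second, one at a time, as in Lindeberg's method. Let $\epsilon_i'$ be defined from $\nu$ and $d'$ as $\epsilon_i$ was from $\mu$ and $d$. By Taylor's formula and (21), the total change is at most

$$\sum_{i\in I}\tilde O\big(|u_i|^2(\epsilon_i+\epsilon'_i)+|u_i|^3\big)=\tilde O\big(N^{-0.7+0.5+0.13}+N^{1-1.05}\big)=o(1).$$

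This proves (27).

*Part IV. Estimating the Errors:* Put $\tau_1=\sqrt{2\ell}$ and $\tau_2=\sqrt{2(\ell+\ln K)}$. Choose constants $\eta>0$ and $\lambda<1$ with $(1+6\eta)/(1+\varepsilon)<\lambda^2$. Assume (19), and assume that all but $o(M)$ samples are typical. We claim that, for large $N$, every classifier which is a function of $z$ satisfies

$$\sum_\mu e_\mu\ge s,\qquad s=Me^{-\lambda\ell}/\ell.\tag{28}$$

Suppose not. Then at most $M/\ell$ samples have $e_\mu>e^{-\lambda\ell}$. Let $\mathcal S_1$ and $\mathcal S_2$ consist of the typical samples of the two classes with $e_\mu\le e^{-\lambda\ell}$. Each has $(1/2-o(1))M$ elements.

Apply Lemma 3 to $m^\mu=\Pi'a^\mu$, with $S=(1+N^{-1/4})N$. Since $M\ge2(1+\varepsilon)(K+1)N/(\tau_1+\tau_2)^2$, we obtain $\nu$ and $\mathcal T$ with $\Delta\le\lambda^2(\tau_1+\tau_2)^2$. Let $\Gamma$ be the set of $z$ assigned to the class of $\mathcal T$. For $\mu\in\mathcal T$, put

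$$d_\mu=\frac{\tau_1}{\tau_1+\tau_2}(a^\nu-a^\mu),\qquad d'_\mu=\frac{\tau_2}{\tau_1+\tau_2}(a^\mu-a^\nu).$$

Both vectors are admissible by (23), and $a^\mu+d_\mu=a^\nu+d_\mu'$. By (11), $|\Pi'd_\mu|\le\lambda\tau_1$. Hence (26) gives

$$T_{\mu,d_\mu}(z\notin\Gamma)\le\tfrac18+2e_\mu\,e^{\lambda^2\ell+C\sqrt\ell}=\tfrac18+o(1).$$

By (27), $T_{\nu,d'_\mu}(z\in\Gamma)\ge3/4$.

Write $\theta^\mu=\Pi'd'_\mu$ and $\rho_\mu=\rho_{\nu,d'_\mu}$. By (11), $|\theta^\mu|\le t$, where $t=\lambda\tau_2$. Let $f_\mu$ equal $\rho_\mu$ where $\ln\rho_\mu\le|\theta^\mu|^2/2+3|\theta^\mu|+1$, and zero elsewhere. Let $f$ be the average of $f_\mu$ over $\mathcal T$, and let $\tilde E$ denote expectation under $\tilde P_\nu$. By (26), $\tilde E[f\,1_{\{z\in\Gamma\}}]\ge1/2$. The Cauchy–Schwarz inequality gives

$$2e_\nu\ge\tilde P_\nu(z\in\Gamma)\ge\frac1{4\tilde Ef^2}.\tag{29}$$

Every pair in $\mathcal T^2$ satisfies $\tilde Ef_\mu f_{\mu'}\le e^{t^2/2+C\sqrt\ell}$, because $\tilde Ef_{\mu'}\le1$.

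For a pair which satisfies (12), we have $\theta^\mu\cdot\theta^{\mu'}\le t^2/2$, and a better bound is available. The truncation gives

$$f_\mu f_{\mu'}\le(\rho_\mu\rho_{\mu'})^{2/3}\exp\Big(\frac{|\theta^\mu|^2+|\theta^{\mu'}|^2}6+C\sqrt\ell\Big).$$

Apply (25) to $d'_\mu$, to $d'_{\mu'}$, and to the admissible vector $\frac23(d'_\mu+d'_{\mu'})$. We find

$$\ln\tilde Ef_\mu f_{\mu'}\le\frac{|\theta^\mu|^2+|\theta^{\mu'}|^2}{18}+\frac49\,\theta^\mu\cdot\theta^{\mu'}+C\sqrt\ell\le\frac{t^2}3+C\sqrt\ell.$$

Since $t^2=2\lambda^2(\ell+\ln K)$ and $\ln K\le\ell/2$, it follows that

$$\tilde Ef^2\le e^{C\sqrt\ell}\Big(\frac{16}{\eta^4K}\,e^{t^2/2}+e^{t^2/3}\Big)\le e^{\lambda^2\ell+C\sqrt\ell}.$$

By (29), $e_\nu\ge e^{-\lambda^2\ell-C\sqrt\ell}$. This exceeds $e^{-\lambda\ell}$ for large $N$, contrary to the choice of $\nu$. The claim (28) is proved.

The words, (19), and the set of typical samples do not depend on the message of the supervisor. Each of the $2^G$ messages gives a classifier determined by the words, to which (7) and (28) apply. The probability of success is therefore at most $o(1)+2^Ge^{-s}$. Finally,

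$$s\ge cWe^{-\lambda\ell}/\ell^2=c\,(G+1)\,e^{(1-\lambda)\ell}/\ell^2,$$

so this probability tends to zero. Q.E.D.
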